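# The price of convexity in cautious optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cautious optimization minimizes a worst-case bound on an unknown function. This bound is the sum of a least-squares estimate and an uncertainty term, and it is convex whenever both are. We determine what it costs to make the uncertainty convex by choosing the sample points, for polynomial models of degree $d$ in one variable and a single data set with an energy bound on the noise. The cost is exponential in $\sqrt d$: every such design has at least $e^{(\pi/2)\sqrt{d-1}}/(3d)$ samples, and we construct one with at most $e^{(\sqrt2\pi+o(1))\sqrt d}$. For a small absolute constant $c_0$ and any $T\le e^{c_0\sqrt d}$ samples in $[-1,1]$, the worst-case bound itself can be convex only if the ratio of the noise level to the largest curvature of the estimate is $O(d^{-4}\log^5T)$. This is optimal up to the logarithmic factor.

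## 1 Introduction

A guarantee drawn from noisy measurements has to hold for every model that the measurements leave possible. The cautious optimization framework of Eising and Cortés [1,2] therefore minimizes the pointwise maximum of all consistent models. Convexity of this maximum lets a descent method find the best guarantee, and reduces verification over a polytope to its vertices.

Two routes to convexity are proposed in [1]. The first asks that all consistent models be convex. The second asks only that the least-squares estimate and the uncertainty around it be convex. The second route is attractive because the shape of the uncertainty depends only on where one samples, so one good experiment would serve every noise level. Here we ask how far this route can be taken, with the best experiment and an exact test of convexity.

*Literature review:* The closed form of the worst-case bound in [1] rests on the quadratic matrix inequalities studied in [3]. The result closest to ours is the sufficient condition for convex uncertainty in [1, Cor. 3.12]. That paper names the effect of the basis, and of polynomial bases in particular, as a topic for further work.

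For polynomials, the squared uncertainty is a multiple of the reciprocal of a Christoffel function [4,5,6], known in statistics as the variance function of the design. Its size is well understood. Its maximum over an interval is minimized by $d+1$ suitably placed samples [7,8], and a nearly linear number of random samples suffices for stable regression [9,10].

Concerning its shape, a theorem of Nesterov [11], as interpreted by Lasserre [12], shows that every positive univariate polynomial is the variance function of some weighted design. Convex uncertainty is thus possible with weights, but this gives no sample count. We know of no earlier bounds on that count.

Our proofs use the classical passage from an interval to the unit circle, Szegő's link between leading coefficients and logarithmic integrals, and the Bernstein–Szegő polynomials [4].

*Statement of contributions:* All results concern an energy bound on the noise. We first observe that the test of [1, Cor. 3.12] never succeeds if the model class contains the constants and a nonconstant function. For polynomials of degree $d$ in one variable, we then bound what any replacement of that test can achieve:

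1. Convex uncertainty on the sampled range requires $T\ge e^{(\pi/2)\sqrt{d-1}}/(3d)$ samples, wherever they are placed (Theorem 3.3).
2. With $T\le e^{c_0\sqrt d}$ samples in $[-1,1]$, the normalized uncertainty has second derivative below $-c_0d^4/\log^5T$ somewhere (Theorem 4.2). In this regime, convexity of the worst-case bound tolerates only $O(\log^5T)$ times the noise that the first route tolerates with a simple design (Corollary 4.3 and Proposition 4.4).
3. There are designs with $T\le e^{(\sqrt2\pi+o(1))\sqrt d}$ whose uncertainty is strictly convex on $\mathbb R$ (Theorem 5.1). Hence the order $\sqrt d$ of the exponent is exact.

*Notation:* We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. Primes denote derivatives with respect to the argument, and dots denote derivatives with respect to the angle $t$, where $z=\cos t$. The mean over $t\in[0,\pi]$ is denoted $\langle\cdot\rangle$, so that $\langle F\rangle=\frac1\pi\int_0^\pi F(\cos t)\,dt$. The Chebyshev polynomials are denoted $\mathsf T_j$.

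We use three standard facts about a polynomial $F$ of degree $s$ with leading coefficient $F_s$, see [13]. With $\|F\|_\infty$ the maximum of $|F|$ on $[-1,1]$, the inequalities of Markov and Bernstein state that $|F'|\le s^2\|F\|_\infty$ and $\sqrt{1-z^2}\,|F'(z)|\le s\|F\|_\infty$ on that interval. Moreover, Jensen's formula gives
$$\langle\log|F|\rangle\ge\log(2^{-s}|F_s|).\tag{1}$$

## 2 Problem formulation

We recall the setting of [1]. A function $\hat\phi(z)=\hat\theta^\top b(z)$ with values in $\mathbb R^m$ is sampled at points $z_1,\dots,z_T$, which may repeat. We call this list the *design*, and denote its convex hull by $\mathcal H$. The vector $b$ collects $k$ known basis functions. With $\Phi=[\,b(z_1)\ \cdots\ b(z_T)\,]$, the measurements are $Y=\hat\theta^\top\Phi+W$.

**Assumption 1 (Energy bound and rank).** The noise satisfies $WW^\top\le\Pi_{11}$ for a known matrix $\Pi_{11}$, and $\Phi$ has full row rank.

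Let $\theta^{\rm lse}=(\Phi\Phi^\top)^{-1}\Phi Y^\top$ and $\phi^{\rm lse}=(\theta^{\rm lse})^\top b$. The parameters consistent with the data form the set
$$\Theta=\{\theta\mid(\theta-\theta^{\rm lse})^\top\Phi\Phi^\top(\theta-\theta^{\rm lse})\le\Delta\},$$
where $\Delta=\Pi_{11}-(Y-(\theta^{\rm lse})^\top\Phi)(Y-(\theta^{\rm lse})^\top\Phi)^\top$. By [1, Thm. 3.6], the worst-case linear bound in a direction $c\in\mathbb R^m$ is
$$g_c(z;\Theta):=\max_{\theta\in\Theta}c^\top\theta^\top b(z)=c^\top\phi^{\rm lse}(z)+\sigma u(z),\tag{2}$$
where
$$\sigma:=\sqrt{c^\top\Delta c/T},\qquad u:=\sqrt K,\qquad K(z):=T\,b(z)^\top(\Phi\Phi^\top)^{-1}b(z).$$
We call $\sigma$ the *noise level* and $u$ the *normalized uncertainty*. Both uncertainty functions $U$ and $U_c$ of [1] are nonnegative multiples of $u$.

The test in [1, Cor. 3.12] certifies convexity of $u$ if the basis functions are convex and $(\Phi\Phi^\top)^{-1}b(z)\ge0$ entrywise for all $z$. The next result, valid for any number of variables, shows how restrictive this is.

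**Proposition 2.1 (Scope of the entrywise test).** *Under Assumption 1, let the basis functions be convex on $\mathbb R^n$, with the constants in their span. If $(\Phi\Phi^\top)^{-1}b(z)\ge0$ for all $z\in\mathbb R^n$, then $k=1$.*

*Proof.* Each $F_i(z):=b(z_i)^\top(\Phi\Phi^\top)^{-1}b(z)$ is convex, and $\sum_ib(z_i)F_i=b$. Since the span contains the constants, $\sum_iF_i=1$. Thus each $F_i$ is also concave, and $b$ is affine. The entries of $(\Phi\Phi^\top)^{-1}b$ are then affine and nonnegative, hence constant. So $b$ is constant and $\Phi$ has rank one. ∎

We therefore study convexity of $u$ directly, under the following standing assumption.

**Assumption 2 (Polynomial basis).** The variable $z$ is scalar, and $b$ is a basis of the polynomials of degree at most $d$, where $d\ge1$. Thus $k=d+1$.

**Example 1 (Quadratic regression).** Let $d=2$. The design $-1,0,1$ gives $K=3-\frac92z^2+\frac92z^4$. For exact samples of $\hat\phi(z)=z^2$ and $c=1$, the true minimizer is a strict local maximizer of $g_c$ once $\sigma>4/(3\sqrt3)$. Sampling the origin four times instead gives $K=\frac32(1+3z^4)$. Now $u$ is convex, and so is $g_c$ for every $\sigma$. •

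**Problem 1 (Convexity by design).**

(i) Find the least $T$ for which some design makes $u$ convex.

(ii) For smaller $T$, find the noise levels at which $g_c$ can still be convex.

We close this section with two descriptions of $K$. By the Cauchy–Schwarz inequality,
$$K(z)=\max_{f\neq0,\ \deg f\le d}\ \frac{f(z)^2}{\frac1T\sum_if(z_i)^2}.\tag{3}$$
In particular, $K\ge1$ and $K(z_i)\le T$, and an affine change of the design changes the argument of $K$ in the same way.

Next, Gaussian quadrature [4] gives $k$ distinct nodes $x_j\in\mathcal H$ and weights $\lambda_j>0$ such that $\frac1T\sum_if(z_i)=\sum_j\lambda_jf(x_j)$ whenever $\deg f\le2d$. If the design has only $k$ distinct points, these are the nodes. By (3), $K=\sum_j\ell_j^2/\lambda_j$, where $\ell_j$ are the Lagrange polynomials of the nodes. Equivalently, there are $v_j>0$ such that
$$K=p^2\sum_{j=1}^k\frac{v_j}{(z-x_j)^2}=p'q-pq',\qquad p:=\prod_j(z-x_j),\quad q:=p\sum_j\frac{v_j}{z-x_j}.\tag{4}$$
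We call any polynomial of the form (4) a *kernel*. It has degree $2d$ and leading coefficient $\kappa:=\sum_jv_j$.

## 3 A lower bound on the number of samples

The plan is to apply (1) to $K''$ and a reverse inequality to $K$. Together they show that $|K''|/K$ is large on average, which a convex function can afford only by growing quickly.

Let $p,q$ be real polynomials such that $E:=p(\cos t)+i\sin t\,q(\cos t)$ never vanishes, and let $\varphi$ be a continuous argument of $E$. Expanding $|E|^2\dot\varphi=\operatorname{Im}(\bar E\dot E)$ gives
$$\sin^2t\,(p'q-pq')(\cos t)=|E|^2\Lambda,\qquad\Lambda:=\dot\varphi-\tfrac12\cot t\,\sin2\varphi.\tag{5}$$

**Lemma 3.1 (Reverse Jensen inequality).** *Every kernel with nodes in $[-1,1]$ satisfies*
$$\langle\log K\rangle\le\log\Big(\kappa\,4^{-d}\min\Big\{4d+2,\ 2+8\sum_j(1+x_j)\Big\}\Big).$$

*Proof.* By scaling and continuity, assume that $\kappa=1$ and that the nodes lie in $(-1,1)$. Then $p$ and $q$ in (4) are monic, $E$ never vanishes, and we may take $\varphi(0)=0$.

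On $[0,\pi]$, the function $\cos\varphi$ vanishes exactly at the $k$ nodes, and $\dot\varphi=\Lambda>0$ there. Since $E$ is real at $t=\pi$, it follows that $\varphi(\pi)=k\pi$.

Regard $E$ as a Laurent polynomial in $w=e^{it}$. It has real coefficients, winding number $k$, top term $2^{-d}w^k$, and no term of order $-k$ or lower. Thus $h(w):=w^kE(1/w)$ is a polynomial with winding number zero, and has no zeros in the closed unit disc. Therefore $\langle\log|E|\rangle=\log h(0)=-d\log2$. Using $\langle\log\sin t\rangle=-\log2$ in (5), we get
$$\langle\log K\rangle=\log4^{1-d}+\langle\log\Lambda\rangle.\tag{6}$$

We compute two moments of $\Lambda$. The function $B(w):=w^kE(w)/h(w)$ is analytic on the closed disc and equals $e^{2i\varphi}$ on the circle. It has real coefficients $B_j$, with $B_0=0$, $|B_1|\le1$ and $B(\pm1)=1$. Hence its even coefficients sum to one, and its odd coefficients sum to zero. For $j\ge1$,
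$$\langle\cot t\sin jt\rangle=\mathbf 1_{j\text{ even}},\qquad\langle\cos t\cot t\sin jt\rangle=\mathbf 1_{j\text{ odd}}-\tfrac12\mathbf 1_{j=1}.$$
Since $\sin2\varphi=\sum_jB_j\sin jt$ and $\dot\varphi=k-\operatorname{Re}(wh'/h)$, this yields
$$\langle\Lambda\rangle=k-\tfrac12,\qquad\langle\Lambda\cos t\rangle=-\frac{h'(0)}{2h(0)}+\frac{B_1}4.$$
Comparing coefficients, $-h'(0)/h(0)$ is the sum of the zeros of $p$ and of $q$. This sum is $2\sum_jx_j-\sum_jv_jx_j\le2\sum_jx_j+1$. Thus $\langle\Lambda(1+\cos t)\rangle\le\frac14+\sum_j(1+x_j)$.

Concavity of the logarithm and $\langle\log(1+\cos t)\rangle=-\log2$ now give
$$\langle\log\Lambda\rangle\le\log\min\Big\{d+\tfrac12,\ \tfrac12+2\sum_j(1+x_j)\Big\},$$
and (6) completes the proof. ∎

**Proposition 3.2 (Unavoidable curvature).** *Every design satisfies*
$$\int_{\mathcal H}\sqrt{|K''|/K}\,dz\ \ge\ \pi\sqrt{d-1}.$$

*Proof.* The integral is invariant under affine changes of the design, so let $\mathcal H=[-1,1]$. By (1), $\langle\log|K''|\rangle\ge\log(2d(2d-1)\kappa4^{1-d})$. Combining this with Lemma 3.1,
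$$\frac1\pi\int_{-1}^1\sqrt{\frac{|K''|}K}\,dz=\Big\langle\sin t\sqrt{\frac{|K''|}K}\Big\rangle\ge\frac12\exp\Big\langle\frac12\log\frac{|K''|}K\Big\rangle\ge\sqrt{\frac{d(2d-1)}{2d+1}}.$$
The last expression is at least $\sqrt{d-1}$. ∎

**Theorem 3.3 (Necessary number of samples).** *Under Assumptions 1 and 2, suppose that $u$, or merely $u^2$, is convex on $\mathcal H$. Then*
$$T\ \ge\ \frac{\max_{\mathcal H}u^2}{\min_{\mathcal H}u^2}\ \ge\ \frac1{3d}\exp\Big(\frac\pi2\sqrt{d-1}\Big).$$

*Proof.* Let $\mathcal H=[-1,1]$, and denote the middle ratio by $\rho$. In both cases $K=u^2$ is convex. Its maximum is attained at an endpoint, which is a sample point, and so $\rho\le T$.

Let $z_0$ minimize $K$ on $\mathcal H$. To the right of $z_0$ we have $K',K''\ge0$, and hence
$$2\sqrt{\frac{K''}K}\le\frac{K''}{K+K'}+\frac{K+K'}K\le\big(\log(K+K')\big)'+(\log K)'+1.$$
Markov's inequality for $K-\frac12\|K\|_\infty$ gives $|K'|\le2d^2\|K\|_\infty$. Therefore
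$$\int_{z_0}^1\sqrt{K''/K}\,dz\le\log\rho+\tfrac12\log(1+2d^2)+\tfrac12(1-z_0).$$
Adding the mirror estimate on $[-1,z_0]$ and applying Proposition 3.2,
$$\pi\sqrt{d-1}\le2\log\rho+\log\big(e(1+2d^2)\big)\le2\log(3d\rho).\qquad∎$$

**Remark 3.4 (Convexity also costs accuracy).** Since $u\ge1$, a convex uncertainty is at least $(3d)^{-1/2}e^{(\pi/4)\sqrt{d-1}}$ at one end of the sampled range, however many samples are taken. In contrast, the classical optimal design has $u\le\sqrt{d+1}$ on the whole range [7,8]. •

## 4 Convexity of the worst-case bound with fewer samples

The sum (2) may be convex although $u$ is not. To address Problem 1(ii), we need to know how negative $u''$ must be. We find this by concentrating the previous argument near an endpoint of $\mathcal H$.

### 4.1 Localization

For $\eta>0$, let $\zeta:=\cosh\eta$ and $\tau(x):=(1+\zeta x)/(\zeta+x)$. The map $\tau$ preserves $[-1,1]$ and sends $\infty$ to $\zeta$. Define
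$$\langle F\rangle_\eta:=\langle F\circ\tau\rangle=\int_{-1}^1F\omega\,dz,\qquad\omega(z):=\frac{\sinh\eta}{\pi(\zeta-z)\sqrt{1-z^2}}.$$

**Lemma 4.1 (Curvature near an endpoint).** *For every design in $[-1,1]$,*
$$\frac{e^{2d\eta}}{4d+2}\le K(\zeta)\le e^{2d\eta}\|K\|_\infty.\tag{7}$$
*Moreover, if $\nu:=(\zeta-1)K'(\zeta)/(2K(\zeta))\ge1$, then*
$$\Big\langle\log\frac{|K''|}K\Big\rangle_\eta\ge\log\frac\nu{17(\zeta-1)^2}.\tag{8}$$

*Proof.* If $F$ has degree $s$, then $(\zeta+x)^sF(\tau(x))$ is a polynomial whose coefficient of $x^s$ is $F(\zeta)$. As $\langle\log(\zeta+\cos t)\rangle=\eta-\log2$, inequality (1) becomes
$$\langle\log|F|\rangle_\eta\ge\log|F(\zeta)|-s\eta.\tag{9}$$
The same substitution turns each $\ell_j$ into a multiple of a Lagrange polynomial for the nodes $\tau^{-1}(x_j)$. It therefore turns $K$ into a kernel with those nodes. Since $1+\tau^{-1}(x_j)\le2(\zeta-1)/(\zeta-x_j)$, Lemma 3.1 gives
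$$\langle\log K\rangle_\eta\le\log K(\zeta)-2d\eta+\log\min\Big\{4d+2,\ 2+16\sum_j\frac{\zeta-1}{\zeta-x_j}\Big\}.\tag{10}$$
Now (7) follows from (9), (10) and $K\ge1$.

At $\zeta$, the ratio $K'/(2K)$ is a weighted average of the numbers $\ell_j'/\ell_j=\sum_{l\ne j}(\zeta-x_l)^{-1}$. Hence the sum in (10) is at most $\nu+1$, and the minimum is at most $34\nu$. Also, $\ell_j\ell_j''\ge0$ at $\zeta$. By the Cauchy–Schwarz inequality,
$$K''(\zeta)\ge2\sum_j\frac{\ell_j'(\zeta)^2}{\lambda_j}\ge\frac{K'(\zeta)^2}{2K(\zeta)}=\frac{2\nu^2K(\zeta)}{(\zeta-1)^2}.$$
Subtracting (10) from (9) with $F=K''$ proves (8). ∎

**Theorem 4.2 (Negative curvature of the uncertainty).** *There is an absolute constant $c_0>0$ with the following property. Under Assumptions 1 and 2, every design in $[-1,1]$ with $T\le e^{c_0\sqrt d}$ has a point $z\in\mathcal H$ at which*
$$u''(z)<-c_0\,\frac{d^4}{\log^5T}.$$

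*Proof.* Shrinking a design only amplifies second derivatives, so let $\mathcal H=[-1,1]$. Put $L:=\log T\ge\log(d+1)$. Suppose that $u''\ge-\beta$ on $\mathcal H$, where $0<\beta\le d^4$. It suffices to show that $\beta\gtrsim d^4/L^5$.

Since $u+\beta z^2/2$ is convex, $1\le u\le\sqrt T+\beta/2\le T^4$ on $\mathcal H$.

*Step 1: choice of scale.* Let $\eta_0:=AL^2/d$, where $A\ge16$ is an absolute constant chosen in Step 3. Until then, implied constants do not depend on $A$. Taking $c_0^2\le1/(2A)$ ensures $\eta_0\le\frac12$. By (7) and $4d+2\le T^3$,
$$\log K(\cosh2\eta_0)-\log K(\cosh\eta_0)\ge2d\eta_0-11L\ge d\eta_0.$$
The mean value theorem gives $\eta\in[\eta_0,2\eta_0]$ with $\sinh\eta\,K'(\zeta)/K(\zeta)\ge d$. For this $\eta$ we have $\nu\ge\frac d2\tanh\frac\eta2\ge d\eta/5\ge1$ and $\zeta-1\le\eta^2$. Thus (8) gives
$$\exp\big\langle\log(|K''|/K)\big\rangle_\eta\gtrsim d/\eta^3.\tag{11}$$

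*Step 2: removing small values of $u$.* Consider the polynomial $f_z(x):=\frac12+\sum_{j=1}^d\mathsf T_j(z)\mathsf T_j(x)$. Pairing the indices $j$ and $2j$ and using $\cos^2t+\cos^22t\ge\frac7{16}$ shows that $f_z(z)\ge d/10$ on $[-1,1]$. By orthogonality, the mean of $f_z(x)^2$ over $z=\cos t$ is at most $d$ for each $x\in[-1,1]$.

Using $f_z$ in (3) therefore gives $\langle1/K\rangle\le100/d$. Since $\sinh\eta/(\zeta-z)\le3/\eta$, we get $\langle d\eta/K\rangle_\eta\le300$. Consequently, $\tilde u:=u+\sqrt{d\eta}$ satisfies $\langle\log(\tilde u/u)\rangle_\eta\lesssim1$.

Define
$$y:=\frac{u'}{\tilde u},\qquad F:=\frac{|u''|}{\tilde u}+y^2,\qquad\chi(z):=\Big(\frac{\zeta-1}{\zeta-z}\Big)^2.$$
Since $|K''|/K\le2(\tilde u/u)^2F$, estimate (11) also holds with $F$ in place of $|K''|/K$. Direct substitution shows that $\chi/\omega=\pi\tanh^2(\eta/2)\sin t$ at $z=\tau(\cos t)$. Hence
$$\int_{-1}^1\chi\sqrt F\,dz\ge\exp\Big\langle\log\frac{\chi\sqrt F}\omega\Big\rangle_\eta\gtrsim\eta^2\sqrt{d/\eta^3}=\sqrt{d\eta}.\tag{12}$$

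*Step 3: an upper bound for the same integral.* On $\mathcal H$, the weight $\chi$ is increasing, at most one, and has integral at most $\eta^2$. Let
$$\mu:=\sqrt{1+\beta/\sqrt{d\eta}},\qquad s:=\sqrt{y^2+\mu^2}.$$
From $y'+y^2=u''/\tilde u\ge-\mu^2$ we obtain $F\le y'+2s^2$. Therefore
$$2\sqrt F\le F/s+s\le\big(\operatorname{arsinh}(y/\mu)\big)'+3|y|+3\mu.\tag{13}$$
Markov's inequality gives $|y|\le|K'|/2\le2d^2T^8$. Integrating by parts, the first term on the right of (13) has integral $O(L)$ against $\chi$.

For the second term, cut any interval $I\subseteq\mathcal H$ at the critical points of $u$. Each of the two end pieces contributes at most $4L$ to $\int_I|y|$. On any other piece, of length $l$, Taylor expansion at the higher endpoint shows that $u$ varies by at most $\beta l^2/2$. Such a piece contributes at most $\log(1+\mu^2l^2/2)\le\mu l$. Thus $\int_I|y|\le8L+\mu|I|$. Integrating this over the superlevel sets of $\chi$ gives $\int\chi|y|\le8L+\mu\eta^2$.

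Combining these estimates with (12),
$$\sqrt{d\eta}\lesssim L+\mu\eta^2\lesssim L+\eta^2\sqrt\beta\,(d\eta)^{-1/4}.$$
Since $d\eta\ge AL^2$, we can fix $A$ so large that the term $L$ is absorbed on the left. Then $\beta\gtrsim d^4(d\eta)^{-5/2}$, and $d\eta\le2AL^2$ finishes the proof. ∎

### 4.2 The admissible noise level

Differentiating (2) twice translates Theorem 4.2 into a statement about the objective of cautious optimization.

**Corollary 4.3 (Necessary noise level).** *In the setting of Theorem 4.2, suppose that $(c^\top\phi^{\rm lse})''\le\gamma$ on $\mathcal H$. If $g_c(\cdot\,;\Theta)$ is convex on $\mathcal H$, then*
$$\sigma\le\frac{\gamma\log^5T}{c_0\,d^4}.$$

This applies even to exact samples of $\hat\phi(z)=z^2$, where $c=1$, $\gamma=2$, and $\sigma^2=\Pi_{11}/T$ is the assumed noise energy per sample. The next result shows that the power $d^{-4}$ is correct.

**Proposition 4.4 (Sufficient noise level).** *There are an absolute constant $c_1>0$ and, for each $d$, a design in $[-1,1]$ with $T\lesssim d^2$ such that the following holds. If $(c^\top\phi^{\rm lse})''\ge\gamma$ on $[-1,1]$ and $\sigma\le c_1\gamma/d^4$, then $c^\top\theta^\top b$ is convex on $[-1,1]$ for every $\theta\in\Theta$, and so is $g_c(\cdot\,;\Theta)$.*

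*Proof.* For $j=0,\dots,d$, let $j_*:=1+\min\{j,d-j\}$, and sample $x_j=\cos(j\pi/d)$ exactly $n_j=\lceil d^2/j_*^2\rceil$ times. Then $T\lesssim d^2$.

The nodes are the zeros of $\Omega:=(1-z^2)\mathsf T_d'/d^2$. We have $\Omega'=-\mathsf T_d-z\mathsf T_d'/d^2$, so $\|\Omega'\|_\infty\le2$ and $|\Omega'(x_j)|\ge1$. From $(z-x_j)\ell_j=\Omega/\Omega'(x_j)$ we get $\|\ell_j\|_\infty\le2$.

Differentiating this identity twice and using Markov's inequality gives $|\ell_j''(z)|\le6d^2/|z-x_j|$. Two applications of Bernstein's inequality, on nested intervals, give $|\ell_j''(z)|\lesssim d^2/(1-|z|)$. At least one of these two denominators is no smaller than $(1-|x_j|)/2$. Together with the Markov bound $2d^4$, this shows that $\|\ell_j''\|_\infty\lesssim d^4/j_*^2$.

For $\theta\in\Theta$, the polynomial $f:=c^\top(\theta-\theta^{\rm lse})^\top b$ satisfies $\sum_jn_jf(x_j)^2\le T\sigma^2$. By the Cauchy–Schwarz inequality,
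$$\|f''\|_\infty\le\sigma\sqrt T\Big(\sum_j\|\ell_j''\|_\infty^2/n_j\Big)^{1/2}\lesssim\sigma d^4,$$
which is at most $\gamma$ for small $c_1$. ∎

**Remark 4.5 (Weights and grids).** If the noise bound is $\sum_ir_iw_iw_i^\top\le\Pi_{11}$, with $w_i$ the columns of $W$ and $r_i>0$, the proofs of Theorems 3.3 and 4.2 apply to the correspondingly weighted average in (3). One replaces $T$ by $\sum_ir_i/\min_ir_i$. For a tensor-product basis of degree $d$ in each of $n$ variables, sampled on a product grid, $u$ is the product of the univariate uncertainties. Its convexity on $\mathcal H$ then requires the $n$-th power of the sample bound in Theorem 3.3. •

## 5 Designs with convex uncertainty

In this section we complete the answer to Problem 1(i), up to the constant in the exponent.

**Theorem 5.1 (Sufficient number of samples).** *For every sufficiently large $d$, there is a design in $[-1,1]$ such that $u''>0$ on $\mathbb R$ and*
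$$\log T\le\big(\sqrt2\,\pi+o(1)\big)\sqrt d.$$

Identity (5) suggests how to proceed. The factor $\Lambda$ oscillates, and adds to the second $t$-derivative of $\log u$ a term of amplitude about $d|\cot t|$. We let $|E|$ grow towards both endpoints just fast enough to dominate this term. Very close to the endpoints, we obtain the growth by deleting nodes instead.

### 5.1 Construction of the kernel

Fix $a>\sqrt2$. In this section, implied constants may depend on $a$, and $o(\cdot)$ refers to $d\to\infty$, uniformly in the other variables. Set
$$\alpha:=\lceil d^{1/3}\rceil,\qquad M:=k+2\alpha,\qquad\delta:=M^{-2/5},$$
and, with principal square roots,
$$f(w):=a\sqrt M\int_0^{e^{-\delta}w}\Big(\sqrt{\frac{1+\xi^2}{1-\xi^2}}-1\Big)\frac{d\xi}\xi.$$
This function is even, has real coefficients, and is analytic and $O(\sqrt M)$ on $|w|<e^\delta$.

Let $h$ be the Taylor polynomial of $e^f$ of order $M-1$. By Cauchy's estimates, on $|w|\le e^{\delta/2}$,
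$$|he^{-f}-1|\le\exp\big(O(\sqrt M)-M^{3/5}/2\big).$$
Thus $h$ has no zeros there. On the unit circle, $\log h-f$ and its first three derivatives decay faster than every power of $M$. These errors are absorbed by the error terms below, and we omit them.

Write $\log h(e^{it})=V+i\psi$ and $G:=\sqrt{i\cot(t+i\delta)}$. Then $\psi(0)=\psi(\pi)=0$, and
$$\dot V=-a\sqrt M\operatorname{Im}G,\qquad\dot\psi=a\sqrt M(\operatorname{Re}G-1),\tag{14}$$
$$G^2=\frac{\sinh2\delta+i\sin2t}{\cosh2\delta-\cos2t},\qquad\dot G=-\frac G{\sin2(t+i\delta)}.\tag{15}$$
For $j\le2$, the $j$-th derivative of $G$ is $O(\delta^{-1/2-j})$. Hence $\varphi:=Mt-\psi$ satisfies
$$\dot\varphi=(1+o(1))M,\qquad\ddot\varphi/\dot\varphi=O(M^{1/10}),\qquad\dddot\varphi/\dot\varphi=O(M^{1/2}).\tag{16}$$

There are real polynomials $P$ and $Q$, of degrees $M$ and $M-1$, such that
$$P(\cos t)+i\sin t\,Q(\cos t)=e^{iMt}\,\overline{h(e^{it})}=e^{V+i\varphi}.$$
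The zeros of $P$ are $x_j=\cos t_j$, where $\varphi(t_j)=(j-\frac12)\pi$ for $j=1,\dots,M$. Taking residues in $Q/P=\tan\varphi/\sin t$ gives
$$\frac QP=\sum_{j=1}^M\frac{v_j}{z-x_j},\qquad v_j=\frac1{\dot\varphi(t_j)}=\frac{1+o(1)}M.$$

We keep the $k$ nodes with indices in $J:=\{\alpha+1,\dots,M-\alpha\}$, and define
$$D:=\prod_{j\notin J}(z-x_j),\qquad K:=\frac{P^2}{D^2}\sum_{j\in J}\frac{v_j}{(z-x_j)^2},\qquad u:=\sqrt K.$$
This is a kernel, which we round to a design in Section 5.3. It is even because $h$ is even, so it suffices to study $z\ge0$. By (5),
$$K(\cos t)=\frac{e^{2V}\dot\varphi}{D^2\sin^2t}\,(1-\varepsilon),\qquad\varepsilon:=\varepsilon_1\sin2\varphi+\varepsilon_2\cos^2\varphi,\tag{17}$$
where
$$\varepsilon_1:=\frac{\cot t}{2\dot\varphi},\qquad\varepsilon_2:=\frac1{\dot\varphi}\sum_{j\notin J}v_j\Big(\frac{\sin t}{x_j-\cos t}\Big)^2.$$

### 5.2 Verification of convexity

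We split the half-line at $\bar z:=\cos\bar t$, where $\bar t:=t_\alpha+\sqrt\alpha/M$.

**Lemma 5.2 (Convexity in the interior).** *For large $d$, we have $u''\ge u$ on $[0,\bar z]$.*

*Proof.* Let $t\in[\bar t,\pi/2]$ and $\lambda(t):=\log u(\cos t)$. Then
$$\sin^2t\;u''/u=\dot\lambda^2+\ddot\lambda-\dot\lambda\cot t.\tag{18}$$
Define
$$H:=\frac d{dt}\log|D|=\sum_{j\le\alpha}\frac{\sin2t}{\sin^2t-\sin^2t_j}=\sum_{j\le\alpha}\big(\cot(t-t_j)+\cot(t+t_j)\big).$$
Note that $H\ge2\alpha\cot t$ and $\dot H\le0$. We measure errors against
$$Z:=M(\cot t+\delta)+H^2\ \ge\ M^{3/5}.$$
In particular, $\cot t=o(\sqrt Z)$. Since $|G|^2\lesssim\cot t+\delta$, we also have $\dot V=O(\sqrt Z)$.

*Step 1: the oscillating factor.* Let $\Sigma:=\sum_{j\le\alpha}(t-t_j)^{-2}$. The $t_j$ have spacing $(1+o(1))\pi/M$, so $\Sigma=O(M^2/\sqrt\alpha)$.

We claim that $\Sigma=o(Z)$ as well. For $t\ge\pi/4$, this follows from $\Sigma=O(\alpha)$. For $t\le\pi/4$, we have $H\gtrsim\sum_{j\le\alpha}(t-t_j)^{-1}$, and at least $\sqrt\alpha/4$ of these $t_j$ lie within $2(t-t_\alpha)$ of $t$. Hence
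$$\Sigma\lesssim H/(t-t_\alpha)\lesssim H^2/\sqrt\alpha,$$
which proves the claim.

Next, use (16) and the identity
$$\frac{2\sin t}{x_j-\cos t}=\cot\frac{t-t_j}2+\cot\frac{t+t_j}2.$$
They show that the $l$-th derivative of $\varepsilon_2$ is $O(M^{l-2}\Sigma)$ for $l\le2$. Moreover, $\cot t\lesssim M/\alpha$ gives
$$\varepsilon_1=o(1),\qquad\dot\varepsilon_1=o(\cot t+\delta),\qquad\ddot\varepsilon_1=o(M(\cot t+\delta)).$$
Altogether,
$$\varepsilon=o(1),\qquad\dot\varepsilon=o(\sqrt Z),\qquad|\ddot\varepsilon|\le2M\cot t+o(Z).$$

*Step 2: reduction to the main terms.* Take logarithms in (17). The terms $-\log|D|$ and $-\log\sin t$ are convex in $t$. Hence (16) and Step 1 give
$$\dot\lambda=\dot V-H+o(\sqrt Z),\qquad\ddot\lambda\ge\ddot V-M\cot t-o(Z).$$
By (15), $\arg G\in[0,\pi/4]$, and so $\dot V\le0\le H$. Thus (18) is at least $X-o(Z)$, where
$$X:=a^2M(\operatorname{Im}G)^2+H^2+\ddot V-M\cot t.$$
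It remains to prove that $X\gtrsim Z$.

*Step 3: the main terms.* By (14) and (15),
$$\ddot V=a\sqrt M\operatorname{Im}\frac G{\sin2(t+i\delta)}.\tag{19}$$
For $t\ge\pi/4$, the denominator has argument in $[-\pi/2,0]$, so $\ddot V\ge0$. For $t\le\pi/4$, we have $|\ddot V|\lesssim\sqrt M(t+\delta)^{-3/2}=o(M\cot t)$. In both cases $\ddot V\ge-o(Z)$.

Fix a large constant $A$, depending only on $a$, and distinguish three cases.

- Suppose $\sin2t\ge A\delta$. By (15),
$$2(\operatorname{Im}G)^2=|G^2|-\operatorname{Re}G^2\ge\frac{\sin2t-\sinh2\delta}{\cosh2\delta-\cos2t}\ge(1-O(1/A))\cot t.$$
Since $a^2>2$ and $\delta\le2\cot t/A$, a large enough $A$ gives $X\gtrsim Z$.
- Suppose $\sin2t<A\delta$ and $t\le\pi/4$. Then $\alpha^2\cot t\gtrsim M^{16/15}$, so $M\cot t=o(H^2)$. Hence $X\ge(1-o(1))Z$.
- Suppose $\sin2t<A\delta$ and $t>\pi/4$. Then $H=O(\alpha\delta)$ and $Z=O(M^{3/5})$. The quotient in (19) has modulus $\gtrsim\delta^{-1/2}$. Its argument is bounded below by a positive constant and is at most $3\pi/4$. Hence $\ddot V\gtrsim M^{7/10}$, and again $X\gtrsim Z$. ∎

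For the remaining points we use a different expression. Given $z$, let $x_i$ be a nearest retained node, and put
$$S_l:=\sum_{j\in J\setminus\{i\}}(z-x_j)^{-l},\qquad r:=\Big(\sqrt{v_j}\,\frac{z-x_i}{z-x_j}\Big)_{j\in J},$$
with $r_i=\sqrt{v_i}$. Up to a constant factor, $u=\|r\|_2\prod_{j\in J\setminus\{i\}}|z-x_j|$. Differentiating with $i$ fixed,
$$\frac{u''}u=S_1^2-S_2+2S_1\frac{(\|r\|_2)'}{\|r\|_2}+\frac{(\|r\|_2)''}{\|r\|_2}.\tag{20}$$
The $v_j$ are comparable and $|z-x_i|\le|z-x_j|$. Therefore
$$\|r\|_2\ge\sqrt{v_i},\qquad|r_j^{(l)}|\lesssim\sqrt{v_i}\,|z-x_j|^{-l}\quad(j\ne i,\ l\le2).\tag{21}$$

**Lemma 5.3 (Convexity near and beyond the last node).** *For large $d$, we have $u''/u\ge\frac12(1+z)^{-2}$ for all $z\ge\bar z$.*

*Proof.* We have $|(\|r\|_2)'|\le\|r'\|_2$ and $(\|r\|_2)''\ge-\|r''\|_2$. So (20) and (21) give
$$u''/u\ge S_1^2-O\big(|S_1|\sqrt{S_2}+S_2\big).$$
It suffices to show that $S_2=o(S_1^2)$ and $S_1\ge1/(1+z)$.

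Let $s:=\pi^2\alpha/M^2$. By (16), all gaps between retained nodes are at least $(1-o(1))s$. The $\lceil\alpha^{3/4}\rceil$ rightmost gaps equal $(1+o(1))s$.

If $\bar z\le z\le x_{\alpha+1}$, then $S_2\lesssim s^{-2}$, and only $O(\sqrt\alpha)$ retained nodes lie to the right of $z$. Comparing the harmonic sums on the two sides of $z$ gives
$$S_1\ge\big(\tfrac34-\tfrac12-o(1)\big)s^{-1}\log\alpha,$$
and both claims follow.

If $z>x_{\alpha+1}$, every term of $S_1$ is at least $1/(1+z)$, and $S_1^2/S_2\ge(z-x_{\alpha+2})S_1$. The right side increases with $z$. At $z=x_{\alpha+1}$ it is already $\gtrsim\log\alpha$. ∎

### 5.3 From the kernel to a design

*Proof of Theorem 5.1.* Lemmas 5.2 and 5.3 give $u''/u\ge\frac12(1+|z|)^{-2}$ on $\mathbb R$. Let $\bar K:=\max_{j\in J}K(x_j)$, and sample each retained node $x_j$ exactly
$$n_j:=\lceil M^7\bar K/K(x_j)\rceil$$
times.

The kernel of this design is $T\sum_j\ell_j^2/n_j$, whereas $K=\sum_jK(x_j)\ell_j^2$. Up to a common factor, the new kernel therefore arises from $K$ by multiplying each $v_j$ by $1+O(M^{-7})$.

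To bound the effect, write the last two terms of (20) as
$$S_1\frac{R'}R+\frac{R''}{2R}-\frac{R'^2}{4R^2},\qquad R:=\|r\|_2^2.$$
For $j\ne i$ we have $|z-x_j|\gtrsim(1+|z|)/M^2$. By (21), both $S_1$ and $R'/R$ are $O(M^3/(1+|z|))$. Likewise, the rounding changes $R^{(l)}/R$ by $O(M^{2l-6}(1+|z|)^{-l})$ for $l=1,2$. It thus changes $u''/u$ by $O(M^{-1}(1+|z|)^{-2})$, and strict convexity is preserved for large $d$.

It remains to count the samples. At a retained node, (17) holds with $\varepsilon=0$, and $\log|D|=O(\alpha\log M)$. Hence
$$\log T\le2(\max V-\min V)+O(\alpha\log M).$$
On $(0,\pi/2]$ we have $|G|\lesssim t^{-1/2}$. By (14), the symmetry of $V$, and dominated convergence,
$$\max V-\min V=(a+o(1))\sqrt M\int_0^{\pi/2}\sqrt{\tfrac12\cot t}\;dt=\Big(\frac{a\pi}2+o(1)\Big)\sqrt d.$$
So $\log T\le(a\pi+o(1))\sqrt d$. Since $a>\sqrt2$ was arbitrary, the theorem follows. ∎

## 6 Conclusions

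For univariate polynomial models of degree $d$ under an energy bound, let $T^\star(d)$ be the least number of samples that makes the uncertainty convex. Whether convexity is required on the sampled range or on the whole line, we have shown that
$$\Big(\frac\pi2-o(1)\Big)\sqrt d\ \le\ \log T^\star(d)\ \le\ \big(\sqrt2\,\pi+o(1)\big)\sqrt d.$$
With polynomially many samples in $[-1,1]$ and large $d$, a convex worst-case bound requires a noise-to-curvature ratio of at most $d^{-4}$, up to a polylogarithmic factor. These limits concern the functions themselves, so no sharper convexity test can overcome them.

The bounds are informative for large degrees only. We have not determined the constant in the exponent, nor whether the factor $\log^5T$ is needed. Our lower bounds also do not cover arbitrary designs in several variables or the intersection of several data sets, both of which deserve further study.
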